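\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Parameter identification in mixtures of\\ Markov chain choice models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta and Hsu showed that a Markov chain choice model is determined by choices from assortments of two and three products. This work takes up the identification problem for a population of $k\ge2$ unobserved customer segments, each with its own Markov chain, when only one choice per customer is seen. The main result is an exact threshold: a generic mixture is identified from assortments of at most three products if and only if there are at least $2k+1$ products. For fixed $k$, the parameters of a randomly perturbed mixture can be estimated from such assortments with polynomial time and sample size. Genericity cannot be dropped: two mixtures of two chains can agree on every assortment except the all-products assortment.
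\end{abstract}

\section{Introduction}

A seller who plans assortments needs a model of what customers do when the product they want is missing. In the Markov chain choice model (MCCM) of \citet{BGG}, a customer moves from product to product along a Markov chain until she finds one on offer or gives up. \citet{GH} proved that this model can be learned from very small experiments. Under an irreducibility assumption, its parameters are determined by the choice probabilities for assortments of sizes two and three, however large the catalog. Estimation by linear systems has since been used for online assortment planning \citep{LLHS}.

A single chain, however, assumes that all customers who want the same product substitute in the same way. The usual remedy is to divide the population into latent segments, such as business and leisure travelers, and to give each segment its own model. The result is a larger model class, since even a mixture of two multinomial logits need not be an MCCM \citep[Appendix G.3]{ACCF}. Mixing also destroys the method of Gupta and Hsu. Their linear equations hold because a customer's future depends only on her current product. In a mixture, her past carries information about her segment.

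Related identification results concern simpler components or richer data. \citet{CKT} identified uniform mixtures of two logits from pairs and triples, and \citet{Tang} and \citet{ZZLL} proved generic identifiability for non-uniform mixtures of two logits. Mixtures of many Markov chains can be identified when consecutive states of each trajectory are observed \citep{KS,GKV}. A seller sees only the last state. We know of no earlier identification theorem for mixtures of unrestricted MCCMs.

In this paper, we determine exactly how many segments can be identified from assortments of at most three products. For generic parameters and $n\ge3$ products, the answer is $\lfloor (n-1)/2\rfloor$, which is all that counting equations permits. We also give a recovery algorithm with a sample complexity guarantee. Finally, we show that the worst case changes abruptly: with two segments, all assortments of fewer than $n$ products together may fail to determine the choice probabilities.

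\section{Model and notation}

The products are $\cN:=\{1,\dots,n\}$, and $0$ denotes the ``no purchase'' option. The segments are indexed by $c\in[k]:=\{1,\dots,k\}$, where $k\ge2$. Segment $c$ has two sets of parameters.
\begin{enumerate}
\item The number $\lambda^c_j$ is the probability that a customer belongs to segment $c$ and starts at product $j$. With the remaining probability $1-\sum_{c,j}\lambda^c_j$, she leaves at once. We assign such customers to no segment, since no observation could do so.
\item The $n\times n$ matrix $\rho^c$ holds the transition probabilities between products and has zero diagonal. From product $i$, the customer leaves with probability $\rho^c_{i,0}:=1-\sum_{j\in\cN}\rho^c_{i,j}$.
\end{enumerate}
The parameter $\theta=(\lambda^c,\rho^c)_{c\in[k]}$ ranges over a full-dimensional closed polytope $\Theta\subset\mathbb{R}^{kn^2}$.

For an assortment $S\subseteq\cN$ and $j\in S$, let $\pi^c(j,S)$ be the probability that the customer belongs to segment $c$ and first enters $S$ at $j$. The observable \emph{choice probabilities} are
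\[
\pi(j,S):=\sum_{c\in[k]}\pi^c(j,S).
\]
An assortment is \emph{small} if $1\le|S|\le3$. We say that $\theta$ is \emph{identified from small assortments} if every $\theta'\in\Theta$ with the same choice probabilities on small assortments equals $\theta$ up to relabeling the segments. Mixtures with fewer segments are among the competitors $\theta'$.

A property is \emph{generic} if it holds outside the zero set of a non-zero polynomial, and hence for almost all parameters. Vectors indexed by products, including the all-ones vector $\one$, are rows. A subscript $S$ denotes a subvector or principal submatrix.

\section{Main results}

\begin{theorem}\label{thm:main}
If $n\ge2k+1$, then a generic $\theta\in\Theta$ is identified from small assortments. If $n\le2k$, then a generic $\theta$ shares its choice probabilities on small assortments with infinitely many other parameters.
\end{theorem}

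At $n=2k+1$, small assortments supply $kn^2+n$ numbers for $kn^2$ unknowns. Thus one spare equation per product suffices for global uniqueness.

The next theorem makes the identification algorithmic. The number of assortments it uses is optimal up to a constant factor, because at least $kn^2/3$ small assortments are needed to supply $kn^2$ numbers.

\begin{theorem}\label{thm:alg}
Fix $k$, and let $n\ge2k+1$. Algorithm~\ref{alg} uses $O(kn^2)$ small assortments, performs $O_k(n^3)$ arithmetic operations, and finds the roots of one polynomial of degree $k$.
\begin{enumerate}
\item Given the choice probabilities of a generic $\theta$, it returns $\theta$ up to relabeling.
\item Let $\theta\in\Theta$ be random, with independent coordinates whose densities are at most $\psi$, and let $\eta,\gamma\in(0,1)$. Offer each assortment to at least $(n\psi/\gamma)^{C(k)}/\eta^2$ independent customers, where $C(k)$ depends only on $k$, and run the algorithm on the empirical frequencies. With probability at least $1-\gamma$ over $\theta$ and the customers, it returns every parameter to within $\eta$, up to relabeling.
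\end{enumerate}
\end{theorem}

The second part covers a small perturbation of any mixture. Multiply its parameters by $1-\sigma$ and add independent uniform noise from $[0,\sigma/(kn)]$ to each. Then $\psi=kn/\sigma$.

For a single chain, identification holds under mild non-degeneracy assumptions such as positivity of the parameters. For two chains, even prediction can fail under positivity.

\begin{theorem}\label{thm:worst}
For every $n\ge3$ and $k=2$, there are two parameters in the interior of $\Theta$ whose choice probabilities agree on every $S\ne\cN$ and differ on $\cN$.
\end{theorem}

The proofs use coordinates in which the choice probabilities for $S$ involve only parameters indexed by $S$. The underlying relation is the classical first-entrance decomposition, a form of which is also used by \citet[Lemma 1]{GH}.

\begin{lemma}\label{lem:coord}
Consider one segment $(\lambda,\rho)$ with all $\rho_{i,0}>0$. Let $G:=(I-\rho)^{-1}$, $H:=G\diag(G)^{-1}$, and $u:=\lambda H$. The contribution of this segment to $(\pi(j,S))_{j\in S}$ is $u_S(H_S)^{-1}$. The map $(\lambda,\rho)\mapsto(u,H)$ to pairs in which $H$ has unit diagonal is birational, with inverse
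\begin{equation}\label{eq:inverse}
\lambda=uH^{-1},\qquad \rho=I-\diag(H^{-1})^{-1}H^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
When nothing is offered, $H_{i,j}=G_{i,j}/G_{j,j}$ is the probability of ever visiting $j$ from $i$. For $j\in S$, conditioning on the first entrance to $S$ gives $u_j=\sum_{i\in S}\pi^c(i,S)H_{i,j}$, where $c$ is the segment. Jacobi's identity gives $\det G_S=\det(I-\rho_{\cN\setminus S})/\det(I-\rho)\ne0$, so $H_S$ is invertible.

We have $H^{-1}=\diag(G)(I-\rho)$, whose diagonal part is $\diag(G)$. This gives \eqref{eq:inverse}. Conversely, if $H$ has unit diagonal and $\rho$ is defined by \eqref{eq:inverse}, then $(I-\rho)^{-1}=H\diag(H^{-1})$, and normalizing its columns returns $H$.
\end{proof}

The algorithm solves the problem on sets of $2k+1$ products and assembles the answers, as \citet{CKT} and \citet{Tang} do with small sets for two logits. It uses the following lemma, proved in Section~\ref{sec:alg}.

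\begin{lemma}\label{lem:rational}
Let $n=2k+1$, and let $\pi$ denote the vector of choice probabilities on small assortments. There are polynomials $Q$ and $Q_{\xi,s}$ with rational coefficients, computable from $k$, such that $Q(\pi)\neq0$ generically and
\[
Q(\pi)\sum_{c\in[k]}\xi^c\,(u^c_1)^s=Q_{\xi,s}(\pi)
\]
for every coordinate $\xi$ of $(u,H)$ and every $s\in\{0,\dots,k-1\}$.
\end{lemma}

\begin{algorithm}[t]
\caption{Parameter recovery for a mixture of $k$ chains}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Choice probabilities for the small subsets of each $J=\{1,\dots,2k-1\}\cup\{i,j\}$, where $2k\le i<j\le n$.
\FOR{each such $J$}
\STATE Evaluate $Q_{\xi,s}/Q$ on the data for $J$, to obtain $\sum_c\xi^c(u_1^c)^s$ for all coordinates $\xi$ of $(u_J,H_J)$ and all $0\le s<k$.
\ENDFOR
\STATE From the power sums given by $\xi=u_1$ for one $J$, compute $u^1_1,\dots,u_1^k$ by Newton's identities and root finding.
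\STATE For each coordinate $\xi$ of $(u,H)$, solve a $k\times k$ Vandermonde system for $\xi^1,\dots,\xi^k$.
\RETURN $(\lambda^c,\rho^c)_{c\in[k]}$, computed by Equation~\eqref{eq:inverse}.
\end{algorithmic}
\end{algorithm}

\section{Proof of Theorem~\ref{thm:main}}

We work over $\C$ and put $M:=I-H$, which has zero diagonal. Let $U\subset\C^{n^2}$ be the set of $x=(u,M)$ for which $I-M_S$ is invertible for all small $S$. Let $V$ be the vector space with one coordinate for each pair $(j,S)$ with $S$ small and $j\in S$. Define $\varphi:U\to V$ and $\Phi:U^k\to V$ by
\[
\varphi(x):=\bigl(u_S(I-M_S)^{-1}\bigr)_{S\text{ small}},\qquad
\Phi(\vx):=\sum_{c\in[k]}\varphi(x^c).
\]
By Lemma~\ref{lem:coord}, $\Phi$ gives the observed choice probabilities.

\subsection{The case of $2k+1$ products}

Throughout this subsection, $n=2k+1$.

\subsubsection{Proof strategy}

Let $T_x$ be the image of the differential $d\varphi_x$, and let $W(\vx):=\sum_cT_{x^c}$. The next lemma reduces global uniqueness to two linear conditions at a single point, which need not correspond to probabilities. It is a form of the tangential contact criterion for tensor decompositions \citep{CO,COV}, and we include a proof for our setting.

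\begin{lemma}\label{lem:criterion}
Suppose that some $\vx\in U^k$ satisfies the following conditions.
\begin{enumerate}
\item[(i)] $\dim W(\vx)=kn^2$.
\item[(ii)] If $t\in\C^{n^2}$ and $d^2\varphi_{x^1}(t,v)\in W(\vx)$ for all $v$, then $t$ is a multiple of $(u^1,0)$.
\end{enumerate}
Then for generic $\vx\in U^k$, the fiber $\Phi^{-1}(\Phi(\vx))$ consists of the permutations of $\vx$.
\end{lemma}
\begin{proof}
Because $\varphi$ is linear in $u$, we have $d\varphi_x(u,0)=\varphi(x)$, and rescaling $u$ leaves $T_x$ unchanged. So $(u^1,0)$ always satisfies the hypothesis in (ii). It is non-zero under (i). Both conditions therefore assert that a rank is as large as possible, and they hold on a Zariski open set. By symmetry, there is a dense Zariski open set $O$ on which (i) holds and (ii) holds for every segment.

The Zariski closure $Y$ of $\Phi(U^k)$ is irreducible of dimension $kn^2$. For generic $\vx$, the point $\Phi(\vx)$ avoids both the singular locus of $Y$ and the closure of $\Phi(U^k\setminus O)$, since these have smaller dimension. Let $\Phi(\vy)=\Phi(\vx)$. Then $\vx,\vy\in O$, and $\Phi$ is a local biholomorphism onto $Y$ at both points. Hence $\vy$ extends locally to a holomorphic function of $\vx$ with
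\[
\Phi(\vy)=\Phi(\vx),\qquad W(\vy)=W(\vx),
\]
the latter being the tangent space of $Y$.

Move $\vx$ by rescaling $u^c$. The space $W(\vx)$ stays fixed and contains $d\varphi_{y^d}(v)$ for all $d$ and $v$. Differentiating and using (ii) at $\vy$ shows that the velocity of each $y^d$ is a multiple of its own scaling direction. Differentiating $\Phi(\vy)=\Phi(\vx)$ then gives $\varphi(x^c)\in\Span\{\varphi(y^d):d\in[k]\}$. By (i), the vectors $\varphi(x^c)$ are linearly independent. So the two families span the same $k$-dimensional space $\Pi$, and
\[
\varphi(y^d)=\sum_c\Lambda_{d,c}\,\varphi(x^c)
\]
for an invertible matrix $\Lambda$ that is holomorphic in $\vx$ and has column sums one.

Differentiating this identity in $x^c$ shows that $T_{x^c}\subseteq T_{y^d}+\Pi$ whenever $\Lambda_{d,c}\ne0$. The right side has dimension $n^2+k-1$, whereas $T_{x^c}+T_{x^{c'}}+\Pi$ has dimension $2n^2+k-2$ for $c\ne c'$. Thus each row of $\Lambda$ has one non-zero entry, and $\Lambda$ is a permutation matrix.

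Finally, $\varphi(x)$ determines a generic $x$. Its singleton coordinates are the $u_j$, and its pair coordinates satisfy $\varphi(x)_{j,\{i,j\}}=u_j+\varphi(x)_{i,\{i,j\}}M_{i,j}$.
\end{proof}

We construct points $\vx(\delta)$ for which $W(\vx(\delta))$ splits, as $\delta\to0$, into one explicit hyperplane for each product. Degenerating tangent spaces is a standard way to bound the dimension of their sum \citep[see, e.g.,][]{Draisma}. Here the limit must account for all but $n$ of the dimensions of $V$, and it must retain enough information to verify (ii).

Write $V=\bigoplus_jV_j$, where $V_j$ is the space of functions on the small assortments containing $j$. Let $X_i$ be the indicator of $i\in S$. On these assortments $X_j=1$, and a product of three distinct other indicators vanishes. The monomials $1$, $X_i$, and $X_iX_l$, for distinct $i,l\ne j$, form a basis of $V_j$. Hence
\[
\dim V_j=1+2k+\binom{2k}{2}=kn+1.
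\]
For a function $f$ of $S$, write $[f]_j$ for its restriction regarded as an element of $V_j\subset V$. We drop the brackets when $j$ is clear. For $w\in V$, the vector $fw$ is obtained by multiplying each coordinate $(j,S)$ by $f(S)$.

Let $w_j:=\partial\varphi/\partial u_j$. Its part indexed by $S$ is row $j$ of $(I-M_S)^{-1}$ if $j\in S$, and is zero otherwise. When all $u_i\ne0$, put
\[
B:=\diag(u)\,M\diag(u)^{-1},\qquad q_i(S):=\bigl(\one(I-B_S)^{-1}\bigr)_i=\varphi(x)_{i,S}/u_i,
\]
with $q_i(S):=0$ for $i\notin S$. Then $\partial\varphi/\partial M_{i,j}=u_iq_iw_j$, and so
\begin{equation}\label{eq:tangent}
T_x=\Span\bigl(\{w_j:j\in\cN\}\cup\{q_iw_j:i\ne j\}\bigr).
\end{equation}

\subsubsection{Choice of parameters}

Rename the products $a_1,b_1,\dots,a_k,b_k,z$. In segment $c$, assign the levels
\[
\ell^c(a_c)=0,\qquad \ell^c(b_c)=1,\qquad \ell^c(z)=2,
\]
and give level $3$ to every other product. Let $\beta^c$ be a matrix with $\beta^c_{l,i}>0$ if $\ell^c(l)<\ell^c(i)$, and with zeros elsewhere. These weights will be fixed in Lemma~\ref{lem:block}.

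For $d\ne c$, let $m(c,d):=z$ if $d=c-1$, and $m(c,d):=b_c$ otherwise. Let $K^c$ be the matrix whose only non-zero entries are
\begin{gather*}
K^c_{a_d,b_c}=\delta,\qquad K^c_{b_d,a_c}=\delta,\qquad K^c_{b_d,m(c,d)}=\delta^2\qquad\text{for all }d\ne c,\\
K^c_{z,b_c}=\delta\qquad\text{if }c\ge2.
\end{gather*}
Each of these entries leads to a strictly lower level. With $\eps:=\delta^4$, define $\vx(\delta)$ by
\[
u^c_i:=\eps^{\ell^c(i)},\qquad M^c_{l,i}:=\eps^{\ell^c(i)-\ell^c(l)}\beta^c_{l,i}+K^c_{l,i}.
\]
As $\delta\to0$, we have $M^c=K^c+O(\eps)$ and $B^c=\beta^c+O(\eps)$. In particular, $\vx(\delta)\in U^k$ for small $\delta$, and $q_i^c=p_i^c+O(\eps)$, where the $p^c_i$ are defined in order of level by
\begin{equation}\label{eq:p}
p^c_i=X_i\Bigl(1+\sum_l\beta^c_{l,i}\,p^c_l\Bigr).
\end{equation}

\subsubsection{Rank of the equations for a single product}

Fix $j\in\cN$. For each $c$, let $P_c=(f_c,g_c)$ be the first two entries of the list $(a_c,b_c,z)$ that differ from $j$. These $k$ pairs partition $\cN\setminus\{j\}$.

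Let $W_j\subseteq V_j$ be generated by the constant $1$, the $k(n-1)$ functions $p^c_i$ with $i\ne j$, and the $k-1$ extra functions in the following table. There are $kn$ generators in all.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
j&\text{extra functions}&\text{free pair}\\\hline
a_c&X_{b_d}\ \ (d\ne c)&(b_c,z)\\
b_1&X_{b_d}(1-X_{a_1})\ \ (d\ne1)&(a_1,z)\\
b_c,\ c\ge2&X_{b_d}(1-X_{a_c})\ \ (d\ne c-1,c),\ \text{and }X_z&(a_{c-1},b_{c-1})\\
z&X_{b_d}(1-X_{a_{d+1}})\ \ (d\ne k)&(a_k,b_k)
\end{array}
\]
In each row, the \emph{free pair} of $j$ is $P_e$ for some $e$. Modulo quadratic monomials, the extra functions are exactly the $X_{g_d}$ with $d\ne e$.

\begin{lemma}\label{lem:block}
The weights $\beta^c$ can be chosen so that the following holds for every $j$. The $kn$ generators of $W_j$ are linearly independent. Moreover, if $(f,g)$ is the free pair of $j$, then $W_j$ contains neither $X_g$ nor any quadratic basis monomial that involves $X_f$ or $X_g$.
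\end{lemma}
\begin{proof}
Fix $j$ and one of the listed monomials $\mu$. It suffices to show that the generators together with $\mu$ form a basis of $V_j$. Their determinant is a polynomial in the weights, and there are finitely many pairs $(j,\mu)$. So we need only show that this polynomial is non-zero. For that purpose we may choose weights that depend on $(j,\mu)$, and may set some to zero.

In each segment $c$, we give some products $i\ne j$ a \emph{parent} in $P_c$. The product $f_c$ has none, and the only allowed parent of $g_c$ is $f_c$. A parent then has lower level than its child. Set $\beta^c_{l,i}=L$ if $l$ is the parent of $i$, and set all other weights to zero. In $V_j$, Equation~\eqref{eq:p} gives $p^c_i=X_i+LX_iX_l$ if $i$ has parent $l$, and $p^c_i=X_i$ if it has none. Dividing the former by $L$ and letting $L\to\infty$, we may replace it by $X_iX_l$.

First let $\mu=X_{g_e}$. Make $f_c$ the parent of $g_c$ in segment $c$. For each two distinct pairs $P_c$ and $P_d$, the four edges between them form a cycle. Orient it cyclically. An edge directed from $i\in P_d$ to $l\in P_c$ makes $l$ the parent of $i$ in segment $c$, and likewise with $c$ and $d$ exchanged. This produces every quadratic monomial and every $X_{f_c}$. The constant, the extra functions, and $\mu$ complete a basis.

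Now let $\mu$ be quadratic. If $\mu=X_{f_e}X_{g_e}$, remove the parent of $g_e$ in segment $e$. Otherwise $\mu$ is an edge of the cycle between $P_e$ and some $P_d$. Delete that edge and orient the remaining path toward $g_e$, so that $g_e$ has no parent in segment $d$. In either case, the list of monomials changes only by replacing $\mu$ with $X_{g_e}$. Adding $\mu$ gives the same basis as before.
\end{proof}

From now on, such weights are fixed.

\subsubsection{Rank of the equations for all products}

\begin{lemma}\label{lem:limit}
Condition (i) holds at $\vx(\delta)$ for all small $\delta>0$, and $W(\vx(\delta))$ converges to $W_*:=\bigoplus_jW_j$ as $\delta\to0$.
\end{lemma}
\begin{proof}
We have $\dim W(\vx(\delta))\le kn^2=\dim W_*$. It therefore suffices to show that each generator of $W_*$ is a limit of vectors in $W(\vx(\delta))$. We use the vectors in \eqref{eq:tangent}.

Since $M^c\to0$, we have $w^c_j\to[1]_j$ and $q^c_iw^c_j\to[p^c_i]_j$. For the extra functions, expand $(I-M^c_S)^{-1}$ as a geometric series. For $d\ne c$,
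\begin{align*}
w^c_{a_c}&=[1]_{a_c}+O(\eps),\qquad w^d_{b_d}=[1]_{b_d}+O(\eps),\qquad w^1_z=[1]_z+O(\eps),\\
w^c_z&=[1]_z+\delta[X_z]_{b_c}+O(\eps)\qquad(c\ge2),\\
w^d_{a_c}&=[1]_{a_c}+\delta[X_{a_c}]_{b_d}+O(\eps),\\
w^c_{b_d}&=[1]_{b_d}+\delta[X_{b_d}]_{a_c}+\delta^2[X_{b_d}]_{m(c,d)}+O(\delta^3),\\
q^c_{a_c}w^c_{b_d}&=[X_{a_c}]_{b_d}+\delta[X_{b_d}]_{a_c}+\delta^2[X_{a_c}X_{b_d}]_{m(c,d)}+O(\delta^3).
\end{align*}
Hence $(w^c_z-w^1_z)/\delta\to[X_z]_{b_c}$ for $c\geq2$, and $(w^c_{b_d}-w^d_{b_d})/\delta\to[X_{b_d}]_{a_c}$. Also, since $\eps=\delta^4$,
\[
\frac1{\delta^2}\Bigl(w^c_{b_d}-w^d_{b_d}+\frac{w^d_{a_c}-w^c_{a_c}}{\delta}-q^c_{a_c}w^c_{b_d}\Bigr)
\ \longrightarrow\ [X_{b_d}(1-X_{a_c})]_{m(c,d)}.
\]
These limits are exactly the extra functions in the table.
\end{proof}

\subsubsection{The second-order condition}

\begin{lemma}\label{lem:second}
Condition (ii) holds at $\vx(\delta)$ for all small $\delta>0$.
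\end{lemma}
\begin{proof}
In this proof, symbols without a segment index refer to segment $1$. In particular, $a:=a_1$ and $b:=b_1$. Suppose that (ii) fails along a sequence $\delta\to0$, with witnesses $t=t(\delta)$. The vectors in \eqref{eq:tangent} are scalar multiples of partial derivatives of $\varphi$, so their derivatives along $t$ lie in $W(\vx(\delta))$.

\emph{Normalization.} For $d\ge2$, let $v_d:=u_{a_d}\,\partial/\partial u_{a_d}$. These directions are detected only at order $\delta$, so we scale them separately. The derivative of $B_{z,a_d}$ along $v_d$ is $-B_{z,a_d}\ne0$, and it is zero along the other $v_{d'}$. We can therefore write
\[
t=t'+\sum_{d\ge2}\frac{\tau_d}{\delta}\,v_d,
\]
where the derivatives $\dot M$ and $\dot B$ of $M$ and $B$ along $t'$ satisfy
\begin{equation}\label{eq:norm}
\dot B_{z,a_d}=0\qquad(d\ge2).
\end{equation}
The triple $(\dot M,\dot B,\tau)$ is non-zero. Indeed, $B_{a,i}=M_{a,i}u_a/u_i$ and $M_{a,i}\ne0$ for $i\ne a$. So if the triple vanished, then $M$ and all ratios $u_a/u_i$ would have derivative zero along $t$, making $t$ a multiple of $(u,0)$.

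Scale the triple to unit length and pass to a convergent subsequence. We use the same symbols for the limit, and obtain a contradiction by showing that it is zero.

\emph{Limiting equations.} Let $E^c:=\lim M^c/\delta$, the zero-one matrix marking the entries of $K^c$ equal to $\delta$. Let $\dot p_i$ be the derivative of $q_i$, as a function of $B$, at $\beta$ in the direction $\dot B$. Along $t'$, the derivative of $q_i$ tends to $\dot p_i$, and that of $w_j$ tends to $\sum_l\dot M_{j,l}[X_j]_l$.

Along $v_d$, the vector $w_j$ is constant, and the derivative of $q_i$ is
\[
\bigl((I-B_S)^{-1}\bigr)_{a_d,i}-\one_{\{i=a_d\}}q_i=\one_{\{i=a_d\}}(X_{a_d}-q_i)+O(\eps).
\]
Here entries indexed outside $S$ are zero, and we used that row $a_d$ of $B$ is $O(\eps)$. For $i=a_d\ne j$, the space $W(\vx(\delta))$ contains $q_iw_j$ and $q^d_{a_d}w^d_j=X_{a_d}w^d_j+O(\eps)$. Modulo that space, the derivative of $q_iw_j$ along $v_d/\delta$ is thus
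\[
\one_{\{i=a_d\}}X_{a_d}(w^1_j-w^d_j)/\delta+O(\eps/\delta).
\]
Now pass to the limit using Lemma~\ref{lem:limit}, and separate the components in the spaces $V_l$. For all $i\ne j$ and $l\ne j$, we obtain
\begin{gather}
\dot M_{j,l}X_j\in W_l,\label{eq:r1}\\
\dot M_{j,l}\,p_iX_j+\sum_{d\ge2}\one_{\{i=a_d\}}\tau_d\,(E^1-E^d)_{j,l}\,X_iX_j\in W_l,\label{eq:r2}\\
\dot p_i\in W_j.\label{eq:r3}
\end{gather}
Every non-membership used below comes from Lemma~\ref{lem:block} and the table.

\emph{Step 1: $\dot M=0$.} Fix $j\ne l$, and let $(f,g)$ be the free pair of $l$. If $j=g$, then \eqref{eq:r1} gives $\dot M_{j,l}=0$. Otherwise use \eqref{eq:r2} with $i=g$, which is never one of the $a_d$. In $V_l$, the function $p_gX_j$ is a positive multiple of $X_gX_j\notin W_l$. Again $\dot M_{j,l}=0$.

\emph{Step 2: $\tau=0$.} Use \eqref{eq:r2} with $i=a_d$, $j=a_{d-1}$, and $l=b_d$. We have $E^1_{j,l}=0$ and $E^d_{j,l}=1$, while $X_{a_d}X_{a_{d-1}}\notin W_{b_d}$. So $\tau_d=0$.

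\emph{Step 3: $\dot B_{l,i}=0$ whenever $\ell(l)\ge\ell(i)$.} If the levels are equal, then $u_l=u_i$ and $M_{l,i}=0$ at every $\vx(\delta)$. Hence $\dot B_{l,i}=\dot M_{l,i}$, which vanishes in the limit. If $\ell(l)>\ell(i)$, differentiate the identity $B_{l,i}B_{i,l}=M_{l,i}M_{i,l}$. In the limit this gives $\dot B_{l,i}\beta_{i,l}=0$.

\emph{Step 4: $\dot B=0$.} We treat the columns in order of level. Column $a$ vanishes by Step 3. Once all columns of level below $\ell(i)$ vanish, Equation~\eqref{eq:p} gives
\[
\dot p_i=X_i\sum_{l:\,\ell(l)<\ell(i)}\dot B_{l,i}\,p_l.
\]
We apply \eqref{eq:r3} to this function, recalling that $p_i\in W_j$ for all $j\ne i$.

For $i=b$, we have $\dot p_b=\dot B_{a,b}X_aX_b$. Since $X_aX_b\notin W_{b_2}$, column $b$ vanishes.

For $i=z$, the space $W_{b_2}$ contains $X_z$. It therefore contains both
\[
p_z-X_z=\beta_{a,z}X_zX_a+\beta_{b,z}X_zX_b\quad\text{and}\quad
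\dot p_z=\dot B_{a,z}X_zX_a+\dot B_{b,z}X_zX_b.
\]
It does not contain $X_zX_a$, so column $z$ of $\dot B$ is $\kappa$ times that of $\beta$ for some scalar $\kappa$. Thus $\dot p_z=\kappa(p_z-X_z)$ on all small assortments. As $X_z\notin W_a$, we get $\kappa=0$.

Finally, let $i\in\{a_d,b_d\}$ with $d\ge2$. The space $W_a$ contains $X_i$, either as $p^d_{a_d}$ or as an extra function. In $V_a$,
\[
X_ip_a=X_i,\qquad X_ip_b=(1+\beta_{a,b})X_iX_b,\qquad X_ip_z=(1+\beta_{a,z})X_iX_z.
\]
Since $X_iX_z\notin W_a$, comparing $p_i$ with $\dot p_i$ gives $(\dot B_{b,i},\dot B_{z,i})=\kappa(\beta_{b,i},\beta_{z,i})$ for some $\kappa$. With $\kappa':=\dot B_{a,i}-\kappa\beta_{a,i}$, it follows that on all small assortments
\[
\dot p_i=\kappa(p_i-X_i)+\kappa'X_iX_a.
\]
If $i=a_d$, then $\kappa=0$ by \eqref{eq:norm}, and $\kappa'=0$ because $X_iX_a\notin W_b$. If $i=b_d$, then $W_{a_d}$ contains $X_i$, which is a multiple of $p^d_{b_d}$ there, but does not contain $X_iX_a$. So $\kappa'=0$. Moreover $X_i\notin W_j$, where $j=b_{d+1}$ if $d<k$ and $j=z$ if $d=k$. So $\kappa=0$ as well.

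The limiting triple is zero, although it has unit length. This is the desired contradiction.
\end{proof}

Lemmas~\ref{lem:criterion}, \ref{lem:limit}, and~\ref{lem:second} show that for $n=2k+1$, the generic fiber of $\Phi$ consists of the permutations of one point.

\subsection{The general case}

Let $n\ge2k+1$, let $\vx$ be generic, and suppose that $\Phi(\vy)=\Phi(\vx)$. Restrict both points to any of the sets $J$ in Algorithm~\ref{alg}. By the case just proved, the restrictions agree up to a permutation. This permutation is the same for every $J$, because $1\in J$ and the numbers $u^c_1$ are distinct. Every coordinate occurs in some $J$, so $\vy$ is a permutation of $\vx$. By Lemma~\ref{lem:coord}, a generic $\theta$ is therefore identified among the interior points of $\Theta$.

The choice probabilities are semialgebraic functions on $\Theta$. So the image of its boundary lies in an algebraic set of dimension less than $kn^2$. The image of $\Phi$ has dimension $kn^2$, since the generic fibers are finite. Hence the choice probabilities of a generic $\theta$ avoid that set, and no boundary point matches them.

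Now let $n\le2k$. Small assortments supply
\[
n+2\binom n2+3\binom n3=n+\frac{n^2(n-1)}2
\]
numbers. For $n\ge3$ this is at most $n+(k-\frac12)n^2<kn^2$, and for $n\le2$ it equals $n^2<kn^2$. Near a generic $\theta$, the map to choice probabilities has constant rank less than $kn^2$. Its fiber then contains a manifold of positive dimension. This proves Theorem~\ref{thm:main}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:alg}}\label{sec:alg}

\subsection{Recovery from exact choice probabilities}

\begin{proof}[Proof of Lemma~\ref{lem:rational}]
The function $h=\sum_c\xi^c(u^c_1)^s$ is invariant under relabeling, so it is constant on generic fibers of $\Phi$. The closure of the image of $(\Phi,h)$ thus projects generically one-to-one onto the closure of the image of $\Phi$. In characteristic zero such a map is birational. Hence $h$ is a rational function of $\Phi$, and we take a common denominator $Q$ for all $(\xi,s)$.

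For a given degree bound, the required identities form a homogeneous linear system over $\mathbb{Q}$ in the coefficients of $Q$ and the $Q_{\xi,s}$. If it has a complex solution with $Q\circ\Phi\not\equiv0$, then some member of a rational basis of solutions has the same property. Increasing the degree bound finds one.
\end{proof}

For generic $\theta$, the value of $Q$ is non-zero for every $J$, and the $u^c_1$ are distinct. Algorithm~\ref{alg} is then correct by Lemmas~\ref{lem:coord} and~\ref{lem:rational}. Each assortment it uses has at most two products outside $\{1,\dots,2k-1\}$, so there are $O(kn^2)$ of them. It spends $O_k(1)$ operations per set $J$ and inverts $k$ matrices of order $n$.

\subsection{Recovery from samples}

Call a quantity \emph{moderate} if it is at most $(n\psi/\gamma)^{C}$ for some $C$ depending only on $k$. We claim that, with probability at least $1-\gamma/2$, the reciprocals of all the following numbers are moderate:
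\begin{equation}\label{eq:small}
|Q(\pi_J)|\ \text{ for every }J,\qquad |u^c_1-u^d_1|\ \text{ for }c\ne d,\qquad \rho^c_{i,0}\ \text{ for all }c,i.
\end{equation}
Here $\pi_J$ denotes the choice probabilities for the small subsets of $J$.

For the last family, independence gives $\Pr(\rho^c_{i,0}\le\alpha)\le\psi\alpha$. For the other two, fix $J$ and condition on all coordinates of $\theta$ that involve a product outside $J$. Watch each chain only while it is in $J$, and delete self-loops. This gives a mixture $\tilde\theta$ on $J$ with the same $\pi^c(j,S)$ for $S\subseteq J$. Its parameters are
\[
\tilde\lambda^c_j=\lambda^c_j+r^c_j,\qquad
\tilde\rho^c_{i,j}=\frac{\rho^c_{i,j}+R^c_{i,j}}{1-R^c_{i,i}}\quad(i\ne j).
\]
Here $r^c_j$ is the probability of starting outside $J$ in segment $c$ and entering $J$ at $j$, and $R^c_{i,j}$ is the probability of stepping from $i$ to a product outside $J$ and re-entering at $j$. Both are fixed by the conditioning. So the coordinates of $\tilde\theta$ are conditionally independent, lie in $[0,1]$, and have densities at most $\psi$. There are only $k(2k+1)^2$ of them.

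Each of $Q(\pi_J)$ and $u^c_1-u^d_1$ is a non-zero rational function of $\tilde\theta$, from a finite list that depends only on $k$. Its denominator is bounded on the unit cube. For its numerator we use the following consequence of the inequality of \citet{CW}: if $F$ is a non-zero real polynomial of degree at most $D$, where $D\ge1$, then the part of the unit cube on which $|F|\le\alpha$ has volume at most $C_F\alpha^{1/D}$. Each of these numbers therefore has absolute value at most $\alpha$ with probability $O_k(\psi^{k(2k+1)^2}\alpha^{1/D})$, where $D$ depends only on $k$. A union bound over $O_k(n^2)$ events proves the claim.

Assume that the event in the claim holds. The choice probabilities and the entries of $u^c$ and $H^c$ lie in $[0,1]$. Since $(H^c)^{-1}=\diag(G^c)(I-\rho^c)$ and $1\le G^c_{i,i}\le1/\rho^c_{i,0}$, the matrix $(H^c)^{-1}$ has moderate norm and diagonal entries at least one. The algorithm evaluates fixed polynomials, divides by $Q(\pi_J)$, finds $k$ simple real roots, solves Vandermonde systems in those roots, and applies \eqref{eq:inverse}. By \eqref{eq:small}, each stage has a moderate Lipschitz constant on a ball about its exact input whose radius has moderate reciprocal. There is a constant number of stages, so the same holds for their composition.

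It thus suffices to estimate each choice probability to within $\eta/L$ for a moderate $L$. By Hoeffding's inequality, $O_k(L^2\eta^{-2}\log(n/\gamma))$ customers per assortment achieve this with probability at least $1-\gamma/2$. This proves Theorem~\ref{thm:alg}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:worst}}

We perturb the uniform logit model along a path, so that changes at the two ends interact only when the whole path is offered. Transposing one part of a matrix is a known way of preserving principal minors \citep{HL}, and the construction uses a similar device.

For a matrix $A$ with zero diagonal, put $u:=\frac12\one$ and $H:=\frac12(I-A+\one^\top\one)$. At $A=0$, Equation~\eqref{eq:inverse} gives $\lambda_j=1/(n+1)$ and $\rho_{i,j}=\rho_{i,0}=1/n$ for $i\ne j$. By continuity, every $A$ close to zero defines a single chain with interior parameters. By Lemma~\ref{lem:coord} and the Sherman--Morrison formula, its choice probabilities are
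\begin{equation}\label{eq:logit}
\frac{v_j(S)}{1+\sum_{i\in S}v_i(S)},\qquad\text{where}\quad v(S):=\one(I-A_S)^{-1}.
\end{equation}

Fix a small $\alpha>0$. For signs $s,s'\in\{+,-\}$, let $A^{ss'}$ have entry $\alpha$ in the following positions and zero elsewhere:
\begin{itemize}
\item $(i,i+1)$ and $(i+1,i)$ for $2\le i\le n-2$;
\item $(1,2)$ if $s=+$, and $(2,1)$ if $s=-$;
\item $(n-1,n)$ if $s'=+$, and $(n,n-1)$ if $s'=-$.
\end{itemize}
Write $\pi^{ss'}$ for the resulting choice probabilities. The two mixtures are $\frac12(\pi^{++}+\pi^{--})$ and $\frac12(\pi^{+-}+\pi^{-+})$.

Let $S\ne\cN$. The matrix $A_S$ is block diagonal, with one block for each maximal run of consecutive products in $S$, and no run contains both $1$ and $n$. Changing $s$ transposes the block containing $1$, if there is one. Changing $s'$ transposes the block containing $n$. Transposition preserves the sum of the entries of an inverse, so the denominator in \eqref{eq:logit} depends on neither sign. The numerator depends on at most one sign. Hence the mixtures agree on $S$.

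For $S=\cN$, the no-purchase probability is $1/(1+Z^{ss'})$, where $Z^{ss'}$ is the total weight of all walks in $A^{ss'}$. Transposition gives $Z^{++}=Z^{--}$ and $Z^{+-}=Z^{-+}$. Now compare $A^{++}$ with $A^{+-}$. They have the same walks avoiding $n$, and their walks that contain $n$ but avoid $1$ correspond by reversal. Only $A^{++}$ has walks containing both $1$ and $n$. So $Z^{++}>Z^{+-}$, and the mixtures differ on $\cN$. This proves Theorem~\ref{thm:worst}.\hfill$\square$

\section{Discussion}

Anonymous choices among at most three products generically reveal the substitution behavior of as many as $\lfloor(n-1)/2\rfloor$ customer segments. Larger assortments should allow more. For sizes up to $r$, counting gives the necessary condition $k\le\frac1n\sum_{i<r}\binom{n-1}{i}$. Theorem~\ref{thm:main} shows that it is sufficient for $r=3$, and we do not know the threshold for larger $r$. Mixtures of logits form a null set in $\Theta$, so the theorem does not settle their identifiability.

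Two quantitative questions remain. We have no explicit bound on $C(k)$, and it would be valuable to have an algorithm that is polynomial in $k$ as well as $n$. Also, the discrepancy in Theorem~\ref{thm:worst} is exponentially small in $n$. This leaves open whether assortments of moderate size approximately determine the choice probabilities of every mixture of a few chains.

\end{document}
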